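# Walking Through Waypoints Beyond Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Waypoint Routing Problem asks for a shortest walk in an undirected graph that visits a given set of waypoints and respects the edge capacities. Amiri, Foerster and Schmid solved it in polynomial time on graphs of bounded treewidth, and Schierreich and Suchý made the dependence on the treewidth single-exponential. We give two exact algorithms that restrict only how the waypoints lie in the graph. Both allow arbitrary capacities and assume polynomially bounded integer weights. The first is randomized and single-exponential in the *torso treewidth* of the waypoints, which is at most the treewidth and less than the number of waypoints. Given a torso decomposition of width $p$, it runs in time $5^p n^{O(1)}$. The second is deterministic and runs in quasi-polynomial time whenever some fixed grid is excluded as a minor rooted at the waypoints. On every class that is closed under rooted minors and excludes no such grid, the problem is NP-hard.

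## 1 Introduction

Must a whole network be tree-like before we can route optimally through its waypoints? Amiri, Foerster and Schmid [1] showed that bounded treewidth suffices. Treewidth, however, also charges for dense or grid-like parts that contain no waypoint. Such parts cannot simply be replaced by their distances, because different portions of the walk compete for their edges. We show that this competition can be handled exactly.

### 1.1 Model

An instance of the *Waypoint Routing Problem (WRP)* consists of:

1. A connected undirected graph $G=(V,E)$ on $n$ vertices, with positive integer capacities $c$ and, as in [1], polynomially bounded nonnegative integer weights $\omega$.
2. A source $s$ and a destination $t$.
3. A set $W\subseteq V$ of $k\ge2$ waypoints, among which we count $s$ and $t$.

A *route* is an $s$–$t$ walk that visits all waypoints and traverses each edge $e$ at most $c(e)$ times. We must find a route of minimum weight or report that none exists.

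For $X\subseteq V$, the graph $\mathrm{torso}(G,X)$ arises from $G[X]$ by making the neighborhood of each component of $G-X$ a clique. The *torso treewidth* $\mathtt{ttw}$ is the least treewidth of $\mathrm{torso}(G,X)$ over all $X\supseteq W$. The *bidimensionality* $\mathtt{bd}$ is the largest $b$ such that $G$ has a $b\times b$ grid minor with a waypoint in every branch set. Taking $X=V$ and $X=W$, and noting that such a grid is a minor of every one of these torsos, gives
$$\mathtt{bd}\le \mathtt{ttw}\le\min(\mathtt{tw},k-1).$$

**Remark I: Unit Capacities.** Some shortest route uses every edge at most twice [1, 11]. We replace each edge of capacity at least two by two parallel edges, and from now on all capacities are one.

**Remark II: Tours.** If $s\ne t$, we follow [1] and add a new waypoint, joined to $s$ and $t$ by edges of weight zero. This raises the width of a torso decomposition by at most one, and $\mathtt{bd}$ to at most $2\,\mathtt{bd}+1$. It remains to find a lightest *tour*: a connected edge set with even degrees that covers $W$.

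### 1.2 Our Contributions

1. **Shortest Walks on Bounded Torso Treewidth.** We solve WRP in randomized time $5^pn^{O(1)}$ when a torso decomposition of width $p$ is given, and in randomized time $2^{O(\mathtt{ttw})}n^{O(1)}$ otherwise. This covers both cases in which [1] finds shortest routes in polynomial time: bounded treewidth and $O(\log n)$ waypoints. It also covers instances in which $\mathtt{tw}$ and $k$ are both $n^{\Omega(1)}$.

2. **Shortest Walks on Bounded Bidimensionality.** For every fixed bound on $\mathtt{bd}$, we solve WRP in deterministic quasi-polynomial time. This includes planar graphs whose waypoints lie on a bounded number of faces, where $\mathtt{ttw}$ can be $\Omega(\sqrt n)$. Among classes closed under rooted minors, no weaker condition gives quasi-polynomial time, unless all of NP has quasi-polynomial algorithms. We do not obtain polynomial time in this case.

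### 1.3 A Practical Motivation

Waypoints model network functions such as firewalls and caches [1]. Consider a long chain of densely meshed domains that meet in a few gateways, with the functions hosted at the gateways. Its treewidth and its number of waypoints are large, but its torso treewidth is small. A planar backbone with functions along its perimeter has bounded bidimensionality, however many functions there are.

### 1.4 Related Work

The main theorem of [1] solves WRP in time $n^{O(\mathtt{tw}^2)}$. Schierreich and Suchý [16] improved this to deterministic time $2^{O(\mathtt{tw})}n$. For few waypoints, [1] obtains randomized time $2^kn^{O(1)}$ from the cycle algorithm of Björklund, Husfeldt and Taslaman [5].

Jansen and Swennenhuis [10] solved Steiner Tree in time single-exponential in torso treewidth, which they call $K$-free treewidth. They treat terminal-free parts with the Dreyfus–Wagner algorithm, which has no notion of capacity. Our first algorithm combines Cut&Count, due to Cygan et al. [7], with matching determinants, which Wahlström [19] used for cycles through given vertices. For ordinary treewidth, the base 5 is what a direct use of Cut&Count would give. Our point is that arbitrary waypoint-free parts can be added without increasing it.

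The bidimensionality of a vertex set was introduced by Thilikos and Wiederrecht [17]. We use the structure theorem of Protopapas, Thilikos and Wiederrecht [15], for which Gorsky, Protopapas and Wiederrecht [9] gave polynomial bounds. Closest to our second result is the dichotomy of Bentert, Cavallaro and Wiederrecht [3]. They decide in polynomial time, for bounded bidimensionality, whether a simple cycle through all terminals *exists*, whereas we optimize the length. Borradaile, Nayyeri and Zafarani [6] compute shortest vertex-disjoint paths for consecutive terminal pairs on one face of a planar graph.

Our second proof adapts several known ideas. Separators that are guessed from a few pieces of the unknown solution come from Marx and Pilipczuk [13], and connections between Voronoi cells from Mehlhorn [14]. Our exchange step is related to Arora's patching [2] and to the local optimality arguments of Klein and Marx [11]. Lemma 10 is a variant of the root-path separators used by Thorup [18].

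### 1.5 Paper Organization

Section 2 treats torso treewidth and Section 3 treats bidimensionality. Section 4 gives the complementary hardness result, and Section 5 lists open problems.

## 2 Walking Through Waypoints on Bounded Torso Treewidth

**Theorem 1.** *Given $X\supseteq W$ and a tree decomposition of $\mathrm{torso}(G,X)$ of width $p$, a randomized algorithm solves WRP with polynomially bounded weights in time $5^pn^{O(1)}$, with error probability at most $2^{-n}$.*

A set $X$ and a decomposition of width $O(\mathtt{ttw})$ can be found in time $2^{O(\mathtt{ttw})}n^{O(1)}$ [10, Section 3]. Hence:

**Corollary 1.** *WRP with polynomially bounded weights can be solved in randomized time $2^{O(\mathtt{ttw})}n^{O(1)}$.*

**Overview.** We write a tour as the symmetric difference of two matchings, so that capacities are respected automatically. Disconnected solutions cancel in characteristic two (§2.1). The contribution of a component of $G-X$ is then a product of two Pfaffians (§2.2).

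### 2.1 Pairs of Matchings

We build a weighted graph $\Gamma$ as follows.

- Each edge $e=uv$ of $G$ gives two vertices $e_u,e_v$, called *half-edges*, joined by an *idle* edge of weight $0$.
- For $v\notin X$, any two half-edges $e_v,f_v$ are joined by an edge of weight $\omega(e)+\omega(f)$.
- Each $v\in X$ is a vertex of $\Gamma$, joined to each $e_v$ by a *spoke* of weight $\omega(e)$.

A *configuration* consists of disjoint sets $S_1,S_2\subseteq X$, with $s\in S_1$ and $W\subseteq S_1\cup S_2$, and of two sets $M_1,M_2\subseteq E(\Gamma)$. Each $M_i$ must have degree one at every half-edge, even degree on $S_i$, and degree zero on $X\setminus S_i$.

For an edge $g$ of $\Gamma$ put $y_g=x_gz^{\omega(g)}$, where $x_g$ and $z$ are variables. In characteristic two, define
$$P=\sum_{(S_1,S_2,M_1,M_2)}\ \prod_{g\in M_1}y_g\prod_{g\in M_2}y_g .$$

**Lemma 1 (Cancellation).** *If there is no tour, then $P=0$. Otherwise the lowest degree of $z$ in $P$ is twice the weight of a lightest tour.*

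*Proof.* For a configuration let $D=M_1\triangle M_2$. All degrees in $D$ are even, and $D$ contains every spoke of $M_1\cup M_2$.

Suppose some waypoint is not in the component of $s$ in $(V(\Gamma),D)$, and take the first such waypoint. On its component, exchange $S_1$ with $S_2$ and $M_1\setminus M_2$ with $M_2\setminus M_1$. This preserves $D$ and the monomial, and it is an involution without fixed points. So these configurations cancel.

In any other configuration, map each half-edge $e_v$ to $v$. Non-idle edges collapse, and the idle edges in the component of $s$ become a tour $F$. For $e\in F$, one of the sets $M_i$ covers both half-edges of $e$ by non-idle edges. Hence the monomial has degree at least $2\omega(F)$ in $z$.

Conversely, let $F$ be a tour, traversed as a closed trail. Let $M_2$ consist of all idle edges. Let $M_1$ consist of the idle edges of $E\setminus F$, the spokes of $F$, and the transitions of the trail at vertices outside $X$. With $S_1=X\cap V(F)$ and $S_2=\emptyset$, this is a configuration of degree $2\omega(F)$.

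Its monomial determines $D$ and $M_1\cap M_2$. The edges of $D$ form a connected graph, alternate between $M_1$ and $M_2$ at half-edges, and do not alternate at $X$. So $s\in S_1$ determines $M_1$ and $M_2$. The only freedom left is a choice among three options for each vertex of $X\setminus V(F)$, and the coefficient is therefore odd. ∎

### 2.2 Programming the Tree Decomposition

**Lemma 2 (Evaluation).** *Over a finite field of characteristic two, $P$ can be evaluated at any point with $5^pn^{O(1)}$ field operations and square roots.*

*Proof.* A *part* is a component of $\Gamma-X$ together with its spokes. It comes from an edge of $G[X]$ or from a component of $G-X$. Its neighborhood $N\subseteq X$ is thus a clique of the torso, and we assign the part to a bag containing $N$.

For $T\subseteq S\subseteq N$, consider the edge sets $M$ of the part that have degree one at each of its half-edges, odd degree on $T$, even degree on $S\setminus T$, and degree zero on $N\setminus S$. Let $\Phi(S,T)$ be the sum of $\prod_{g\in M}y_g$ over these sets.

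To compute it, join any two half-edges that have spokes $g,g'$ to the same vertex of $S$ by a new edge of value $y_gy_{g'}$. Then delete the vertices of $N\setminus T$. A set of $2j$ or $2j+1$ spokes at a vertex now corresponds to $(2j-1)!!$ or $(2j+1)!!$ matchings, respectively, and these numbers are odd. So $\Phi(S,T)$ is the weighted sum of the perfect matchings of the new graph. In characteristic two this is a Pfaffian, that is, the square root of a determinant.

Make the decomposition nice, with empty root and leaf bags. The table of a bag $B$ is indexed by disjoint $S_1,S_2\subseteq B$ and by the set $T\subseteq S_1\cup S_2$ of vertices that have odd degree so far. It has $5^{|B|}$ entries, each summing over the partial configurations on the parts in the subtree.

- A leaf has the single entry $1$.
- Introducing $v$ copies each entry for the three choices of $v$, with $v\notin T$.
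- Forgetting $v$ sums the entries with $v\notin T$ over the choices permitted for $v$.
- A part has the table $\Phi(S_1\cap N,T\cap S_1)\,\Phi(S_2\cap N,T\cap S_2)$ for $T\subseteq N$, and zero otherwise. It is added by a join.
- A join is, for fixed $S_1,S_2$, a convolution with respect to the symmetric difference of the sets $T$.

This convolution is multiplication of polynomials in variables $u_v$, $v\in S_1\cup S_2$, subject to $u_v^2=1$. Substituting $u_v=1+\xi_v$ turns the relations into $\xi_v^2=0$, and the product into a subset convolution. Both the substitution and the subset convolution take $2^{|S_1\cup S_2|}n^{O(1)}$ operations [4]. Summing over $S_1,S_2$ gives $5^{|B|}n^{O(1)}$. ∎

### 2.3 Putting it All Together

*Proof of Theorem 1.* Choose the $x_g$ at random from a field of size $2^{n+\Theta(\log n)}$, and interpolate $P$ in $z$ using Lemma 2. By Lemma 1 and the Schwartz–Zippel lemma, the lowest nonzero coefficient reveals the optimum. Then go through the edges and delete each one whose removal preserves the optimum. The decomposition stays valid, and a lightest tour remains. A union bound over all calls gives the stated error probability. ∎

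## 3 Walking Through Waypoints on Bounded Bidimensionality

When only $\mathtt{bd}$ is bounded, the waypoints need not have small separators. We will use large separators that have short descriptions and interact little with the optimal tour.

**Theorem 2.** *For every fixed $b$, WRP with polynomially bounded weights can be solved deterministically in time $n^{O(\log^{14}n)}$ on instances with $\mathtt{bd}\le b$.*

In this section, hidden constants may depend on $b$ and on the polynomial that bounds the weights.

**Overview.** We define a polynomial-size family of minimum-cost flows of value at most two (§3.1). A portion of the optimal tour either lies in such a flow or passes close to another portion, and three portions cannot stay close for long (§3.2). On a surface, this lets every vertex reach the waypoint region along polylogarithmically many flows and shortest paths (§3.3). These escape paths form balanced separators (§3.4), which drive a dynamic program (§3.5).

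### 3.1 Preliminaries

Give the $i$-th edge $e$ the weight $w(e)=2|E|\,\omega(e)+1+2^{-i}$. Distinct edge sets now have distinct weights, and the $w$-lightest tour is optimal for $\omega$. Every nonempty edge set has weight in $[1,2^L)$, where $L=O(\log n)$. From now on we use only $w$.

For the analysis, assume that a tour exists. Let $F$ be the lightest one, and fix a closed trail $\tau$ that traverses it. Edges outside $F$, and paths made of such edges, are *free*. We repeatedly use that no edge set lighter than $F$ has even degrees and all waypoints in one component.

**Lemma 3 (Few segments).** *Let $X\subseteq V$ meet $V(F)$, and cut $\tau$ at all its visits to $X$. At most $2|X|$ of the resulting segments have no waypoint as an inner vertex.*

*Proof.* The segments form a connected multigraph on $X\cap V(F)$. Fix a spanning tree of it. The remaining segments without inner waypoints form a forest, since a cycle among them could be deleted from $F$. ∎

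**Definition 1 (Canonical flow).** Let $H$ be a subgraph of $G$. Delete at most eight edges from $H$. Then, at most twice, delete the edges of the shortest path between two vertices of the current graph. Finally, choose one or two sources and equally many sinks, and take the lightest union of edge-disjoint paths that link the sources to the sinks in some pairing. Each edge set obtained in this way is a *canonical flow* of $H$.

There are $n^{O(1)}$ canonical flows of $H$, and minimum-cost flow computations list them in polynomial time. They include all shortest paths of $H$.

**Definition 2 (Block).** A *block* is a pair $(B,Q)$ of one of two forms. Either it is $(\{v\},\emptyset)$ for a vertex $v$, or $B$ is the vertex set of a canonical flow and $Q$ is that flow or is empty. The block is *tame* if $Q\subseteq F$ and at most four vertices of $B$, its *ports*, are incident with $F\setminus Q$.

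### 3.2 Strands and Rungs

Fix a connected induced subgraph $H$ that meets $V(F)$ and contains no waypoint. This subsection makes no other assumption on $H$.

A *strand* is a maximal subtrail of $\tau$ inside $H$. It is a path, possibly a single vertex, since a closed subtrail could be deleted. A *position* is an occurrence of a vertex on a strand, and an *arc* is a sequence of consecutive positions. Arcs are *disjoint* if they share no position; they may still share vertices.

The vertices of $H$ that lie on $F$ are *sites*. For each site we fix one of its positions as its *home*. Each vertex $u$ of $H$ has a unique nearest site $\sigma(u)$ in $H$. The shortest path from $u$ to $\sigma(u)$ is free and stays in the *cell* $\sigma^{-1}(\sigma(u))$. Its vertex set, with no edges, is a tame block. There are two kinds of *rungs*:

- A rung of weight zero joins the home of a site to each other position of that site.
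- For each free edge $uv$ of $H$ with $\sigma(u)\ne\sigma(v)$, the free path $\sigma(u)\cdots u\,v\cdots\sigma(v)$ is a rung between the homes of its ends.

Consider a free path of weight at most $\rho$ between the vertices of two positions $x$ and $y$. Following the cells along it gives a sequence of rungs from $x$ to $y$. No vertex is farther from its site than from either end of the path. Therefore:

> **(R)** Each rung in this sequence weighs at most $\rho$, and each of its ends can be reached from $x$ by a free path of weight at most $\rho$.

A *context* $K$ is one arc $A$, or two disjoint arcs $A,C$. We direct $A$ along $\tau$ and $C$ against $\tau$.

**Lemma 4 (Heights).** *For each context $K$ there are a potential $\pi\colon V(H)\to\mathbb R$ and a nondecreasing function $\mu$ such that, with the* height *$\eta=\mu\circ\pi$:*

1. *Across a free edge, $\pi$ changes by at most its weight and $\eta$ by at most twice its weight.*
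2. *Along an edge of $K$, both $\pi$ and $\eta$ increase by at least its weight. If $K$ is one arc, $\eta$ increases by exactly its weight.*
3. *The edges of $K$ with both potentials in $[\alpha,\beta]$ weigh at most $\mu(\beta)-\mu(\alpha)$ in total.*
4. *If two edge-disjoint paths consist of free edges and edges of $K$, and each joins a height at most $h_1$ to a height at least $h_2$, then together they weigh at least $h_2-h_1$.*

*Proof.* Suppose $K=A\cup C$. Deleting the edges of $K$ from $\tau$ leaves a trail between the two sources and a trail between the two sinks. Any two edge-disjoint paths from the sources to the sinks restore a tour, in either pairing. So $K$ is a minimum-cost flow in the graph formed by $K$ and the free edges of $H$. The same holds if $K$ is one arc. Let $\pi$ be an optimal dual potential; complementary slackness gives the claims about $\pi$.

Spread the weight of each edge uniformly over the interval between the potentials of its ends. Edges of $K$ get density at most one, and free edges get density at least one. Let $\mu(z)$ be the weight of $K$ below level $z$. Almost every level is crossed by at most two edges of $K$, so $\mu$ has slope at most two. This gives 1–3.

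In 4, almost every level $z$ with $h_1<\mu(z)<h_2$ is crossed by two distinct edges of the paths. Their densities sum to at least the density of $K$ at $z$. Integrating over $z$ proves the claim. ∎

An arc is *good* if it is a single position, or if its edges lie in a canonical flow $Q$ of $H$ such that $(V(Q),Q)$ is tame. Otherwise it is *bad*.

**Lemma 5 (Bad arcs have short rungs).** *Let $K$ be a context and $P\subseteq A$ a bad arc whose heights span an interval $I$ of length $\rho$. Then a rung of weight at most $\rho$ joins a position of $K$, at height within $4\rho$ of $I$, to a position outside $K$.*

*Proof.* Let $O$ be the set of sites that have a position outside $K$. Suppose that a free path of weight at most $\rho$ leads to $O$ from a vertex of $K$ at height within $2\rho$ of $I$. Apply (R) and take the first rung that leaves $K$. By Lemma 4(1), it is as required. So assume that there is no such path, not even a trivial one. We show that $P$ is then good.

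Let $[\alpha,\beta]$ be the potential range of $P$, and let $Q$ be the set of edges of $K$ with both potentials in this range. Then $Q$ consists of at most two arcs, contains $P$, and weighs at most $\rho$. By our assumption $V(Q)$ avoids $O$. So ports of $(V(Q),Q)$ occur only at the first and last positions of $A$ and $C$ in this potential range, and there are at most four.

Let $E_0$ consist of the edges of $\tau$ immediately before and after the arcs of $K$, and of the edges of $K\setminus Q$ whose potential range meets $[\alpha,\beta]$. Then $|E_0|\le8$. Every edge of $F$ in $H$ outside $K\cup E_0$ has both ends in $O$.

Call a path in $H-E_0$ a *leak* if it weighs at most $\rho$, starts in $V(Q)$, and ends at its first vertex in $O$. A leak uses only free edges and edges of $K$. By our assumption, its last vertex on $K$ has height more than $2\rho$ above or below $I$. Among three edge-disjoint leaks, two would go in the same direction and weigh more than $2\rho$ together, by Lemma 4(4). So three such leaks do not exist.

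Delete the edges of the lightest leak, and then those of the lightest remaining leak, as far as they exist. Each is a shortest path between its ends and uses no edge of $Q$. The resulting graph contains $Q$ and has no leak.

In this graph, let $Q'$ be the lightest flow with the sources and sinks of $Q$. It is canonical and weighs at most $\rho$, so it avoids $O$. It therefore uses only free edges and edges of $K\setminus E_0$. Truncate $\pi$ to $[\alpha,\beta]$. The truncated potential increases by at least $w(e)$ along each $e\in Q$. It changes by at most $w(e)$ across each free edge $e$, and not at all across the other edges of $K\setminus E_0$. It thus certifies that $Q$ is a minimum-cost flow on these edges. Hence $Q=Q'$, and $P$ is good. ∎

For each bad arc $P\subseteq A$, apply Lemma 5 to the context $A$ and fix the resulting *primary rung*. It weighs at most $w(P)$, starts within distance $4w(P)$ of $P$ along $A$, and ends outside $A$.

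**Lemma 6 (No three parallel arcs).** *Let $A,C$ be disjoint arcs. Suppose $A$ contains $N$ disjoint bad arcs whose primary rungs end in $C$.*

1. *At least $N/(30L)$ of these rungs can be chosen pairwise vertex-disjoint, with one of the $N$ arcs lying between any two of their ends on $A$.*
2. *If all rungs that leave $A\cup C$ end in one of $\kappa$ arcs disjoint from $A\cup C$, then $N=O(\kappa L^2)$.*

*Proof.* (1) At least $N/L$ of the arcs have weights in a common range $[\lambda,2\lambda)$. Number them $P_1,P_2,\dots$ along $A$. The primary rung of $P_i$ starts no earlier than $P_{i-8}$ and no later than $P_{i+8}$. Take every thirtieth rung. At least ten of the arcs lie between any two of their starts. If two of these rungs met, a free path of weight less than $4\lambda$ could replace an arc of weight at least $10\lambda$.

(2) Use the heights of the context $A\cup C$. Lemma 5 gives each bad arc a *secondary rung*, which leaves $A\cup C$. Suppose $N\ge 500\kappa L^2$. By pigeonhole, 250 of the bad arcs agree in the following respects:

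- their weights lie in a range $[\lambda,2\lambda)$;
- the lengths of their height intervals lie in a range $[\rho,2\rho)$;
- their secondary rungs start on the same arc $X\in\{A,C\}$ and end on the same arc $D$ of the $\kappa$ given arcs.

Let $Y$ be the other arc of $\{A,C\}$. Number the 250 arcs along $A$, and let $\eta_i$ be the height at the start of the $i$-th. Then $\eta_{i+1}\ge\eta_i+\rho$, and all their rungs weigh less than $2\rho$.

Consider $i\in\{50,100,150,200\}$. As in (1), the primary rung of the $i$-th arc starts at a height in $[\eta_{i-8},\eta_{i+9}]$. The height of its end on $C$ differs from this by less than $4\rho$. The secondary rung also starts at a height in $[\eta_{i-8},\eta_{i+9}]$. So all these heights lie in $J_i=[\eta_{i-13},\eta_{i+13}]$. The four intervals $J_i$ are at least $24\rho$ apart. By Lemma 4(1), rungs that belong to different indices are vertex-disjoint.

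Traverse $\tau$ in the direction in which the cyclic order of the arcs is $X,Y,D$. Take the four indices in their order along $X$, and choose a primary, a secondary, a primary and a secondary rung:
$$x_1y_1,\qquad x_2d_2,\qquad x_3y_3,\qquad x_4d_4 .$$
Heights run in opposite directions on $X$ and $Y$, so $y_3$ precedes $y_1$. Delete $X[x_1,x_2]$, $X[x_3,x_4]$, $Y[y_3,y_1]$ and the part of $D$ between $d_2$ and $d_4$. Add the four rungs.

The result consists of two trails between $d_2$ and $d_4$. The first is formed by the part of $\tau$ from $D$ to $x_1$, the rung $x_1y_1$, and the part of $\tau$ from $y_1$ to $D$. The second runs through $d_2,x_2,x_3,y_3$, follows $\tau$ backwards to $x_4$, and ends in $d_4$. So the result is a tour.

Both $X[x_1,x_2]$ and $Y[y_3,y_1]$ span the gap between the first two intervals. By Lemma 4(4), we deleted weight at least $24\rho$. We added less than $8\rho$, which contradicts the choice of $F$. ∎

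**Corollary 2.** *If $H$ has $\ell$ strands, then $F\cap E(H)$ is a union of $O(\ell^3L^2)$ canonical flows of $H$ and single edges.*

*Proof.* Partition a strand $A$ into as few good arcs as possible. Any two consecutive ones form a bad arc. Pair them up, and group the pairs by the strand on which their primary rung ends. By Lemma 6(2) there are $O(\ell^2L^2)$ pairs. The edges of each good arc lie in a canonical flow contained in $F$, and consecutive arcs are joined by single edges. ∎

### 3.3 Escaping to the Vortices

We use the following structure theorem, which is the one-color case of [15, Theorem 1.4]; see also [9, Theorem 1.1]. An *adhesion set* is the intersection of two adjacent bags.

**Proposition 1.** *For every $b$ there is a computable $a$ with the following property. If $\mathtt{bd}\le b$, one can compute, in polynomial time for fixed $b$, a tree decomposition of $G$ with adhesion sets of size at most $a$ in which every bag $B$ is of one of two kinds.*

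1. *$B$ is a leaf bag, and all its waypoints lie in its adhesion set.*
2. *Let $G_B$ be $G[B]$ with every adhesion set made a clique. We are given a set $Z_0$ of at most $a$* apices *and a decomposition $G_B-Z_0=G_0\cup G_1\cup\dots\cup G_q$ with $q\le a$, such that:*
   - *$G_0$ is embedded in a surface of Euler genus at most $a$.*
   - *The* vortices *$G_1,\dots,G_q$ are vertex-disjoint, and each meets $G_0$ in the vertices of a face, its* rim.
   - *Each vortex has a path decomposition of width at most $a$ with one bag per rim vertex, containing that vertex, in the order of the face.*
   - *The set $Z$ of apices and vortex vertices contains $W\cap B$, and also every adhesion set of $B$ behind which there is a waypoint outside $B$.*

Fix a bag $B$ of the second kind and a component $H$ of $G-Z$ that meets $B$. By the last condition, $H$ has no waypoint.

The vertices of $H$ in $B$ are *surface vertices*, and the components of $H-B$ are *pockets*. A pocket has at most $a$ neighbors in $G$, and those in $H$ form a clique of $G_0$. Consequently, disjoint connected subsets of $H$ that each contain a surface vertex define a minor of $G_0$. By Euler's formula, $m$ such sets have $O(m)$ adjacent pairs.

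An *atom* is a position at a surface vertex or a maximal arc inside a pocket. By Lemma 3, each pocket contains at most $2a$ atoms. An arc is *regular* if it is a union of atoms.

Arcs may share vertices, so we first need to control how they do so. We use a result of Kleitman and West [12]: if no spanning tree of a connected simple graph has more than $\lambda$ leaves, then the graph has $O(\lambda)$ vertices of degree other than two.

**Lemma 7 (Clusters).** *The vertices of $m$ disjoint arcs can be partitioned into $O(m)$ connected* clusters. *Each cluster is a single vertex or meets at most two arcs, and there are $O(m)$ incidences between clusters and arcs.*

*Proof.* Take the union of the arcs, and add a virtual edge for each of the $m$ subtrails of $\tau$ between them. Call the at most $2m$ endpoints of arcs *ends*, and suppress all other vertices of degree two. This gives a connected multigraph $M$ on $n'$ vertices. Let $\nu(v)$ be the number of arcs that contain $v$. Then $M$ has $\sum_v\nu(v)-m$ real edges, and $\nu(v)\ge2$ unless $v$ is an end.

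Take a spanning tree of $M$ with $\lambda$ leaves, and remove the leaves that are not ends. The real edges outside the remaining tree form a forest, since a cycle among them could be deleted from $F$. Hence
$$\sum_v\nu(v)-m\le(n'-\lambda+2m)+n',$$
and so $\lambda+\sum_v\max(\nu(v)-2,0)\le5m$.

Call $v$ *exceptional* if it is an end, if $\nu(v)\ge3$, or if it does not have exactly two distinct neighbors in $M$. By the inequality and [12], the arcs visit exceptional vertices $O(m)$ times in total.

Every other vertex of $M$ lies on two arcs. These are paths, so both continue to both of its neighbors. Adjacent non-exceptional vertices therefore lie on the same two arcs. As clusters, take the exceptional vertices and the components that remain of the union of the arcs when these vertices are deleted. ∎

**Lemma 8 (Sparse rungs).** *Consider $m$ disjoint regular arcs.*

1. *Only $O(m)$ pairs of them are joined by a rung.*
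2. *They can be cut into at most $3m$ regular arcs, each of which is an atom or has rungs to only $O(1)$ of the original arcs.*

*Proof.* (1) A rung of weight zero pairs an arc through a vertex with the arc that contains its home. By Lemma 7, such rungs give $O(m)$ pairs.

All other rungs join homes, and the homes in a cluster lie on at most two of the arcs. Enlarge each cluster by the cells of its vertices. The enlarged clusters are disjoint and connected, and each rung lies in one of them or joins two adjacent ones. Those that contain a surface vertex account for $O(m)$ pairs.

Any other enlarged cluster lies inside a pocket. A rung from it ends in one of the at most $2a$ atoms of the pocket, or at the home of $\sigma(u)$ for one of the at most $a$ neighbors $u$ of the pocket. So each such cluster accounts for $O(1)$ pairs.

(2) Let $d$ be an integer constant for the bound in (1). Scan each arc atom by atom, and close an interval as soon as it has rungs to at least $4d+1$ original arcs. If $j$ intervals are closed, there are at most $j+m$ intervals in all, and each closed one has rungs to at least $4d$ others. By (1), $2dj\le d(j+m)$, so $j\le m$. Finally, split off the last atom of each closed interval. ∎

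**Lemma 9 (Escape).** *Let $U$ be the set of vertices of $H$ that have a neighbor in a vortex, and suppose $U\neq\emptyset$. Every vertex $v$ of $H$ has a path to $U$ in $H$ whose surface vertices are covered by $O(\log^3n)$ tame blocks of $H$.*

*Proof.* If $H$ avoids $V(F)$, take a shortest path. Otherwise, partition each strand into as few *pieces* as possible, where a piece is an atom or a good regular arc. Any two consecutive pieces form a bad arc, and this arc contains a surface vertex.

Call two pieces adjacent if they are consecutive or joined by a rung. This graph on the pieces is connected, because $H$ is. A piece is an *exit* if it contains a position of $\sigma(u)$ for some $u\in U$. Start at a piece that contains $\sigma(v)$. The surface vertices of a piece are covered by one tame block, and a rung is covered by two. So it suffices to find an exit within distance $O(\log^3n)$.

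Let $\mathcal B_r$ be the set of pieces within distance $r$, and let $p_r=|\mathcal B_r|$. Suppose $\mathcal B_r$ contains no exit, so that $p_{r+1}>p_r$. Let $\mathcal A$ be the family of maximal arcs formed by pieces that all lie in the same one of the sets
$$\mathcal B_r,\qquad \mathcal B_{r+1}\setminus\mathcal B_r,\qquad \mathcal B_{r+2}\setminus\mathcal B_{r+1}.$$
An arc of the first type is continued by a piece of the second type, unless it is a whole strand. Such a strand has no end in $U$, so it runs between two apices. By Lemma 3 there are at most $2a$ such strands. Hence
$$m:=|\mathcal A|=O(p_{r+2}-p_r).$$

Refine $\mathcal A$ to $\mathcal A'$ by Lemma 8(2). Pairing consecutive pieces of $\mathcal B_r$ gives at least $(p_r-m)/2$ disjoint bad arcs. All but $O(m)$ of them lie inside a single arc $A\in\mathcal A'$, which is then not an atom. The primary rung with respect to $A$ ends in another arc $C\in\mathcal A'$, which lies in $\mathcal B_{r+1}$. By Lemma 8(1), only $O(m)$ pairs $(A,C)$ occur. We bound the number of bad arcs for each pair.

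If $C$ is not an atom, all rungs that leave $A\cup C$ end in $\mathcal B_{r+2}$, and hence in $O(1)$ arcs of $\mathcal A$. Removing $A$ and $C$ from these arcs leaves $O(1)$ arcs. Lemma 6(2) gives the bound $O(L^2)$.

If $C$ is an atom, consider the vertex-disjoint rungs from Lemma 6(1). If $C$ is a single position, there is only one. Otherwise $C$ lies in a pocket, and each rung contains a neighbor of the pocket or starts in an atom of the pocket. No two start in the same atom, since a surface vertex lies between their starts. So there are at most $3a$ rungs, and the bound is $O(L)$.

Altogether $p_r=O(L^2m)=O(L^2)\cdot(p_{r+2}-p_r)$, that is, $p_{r+2}\ge(1+\Omega(L^{-2}))\,p_r$. There are only $n^{O(1)}$ pieces, so an exit appears for some $r=O(\log^3n)$. ∎

### 3.4 Balanced Separators

From now on, the *available* blocks are the singletons and the blocks of the graphs $H$ of §3.3, over all bags $B$. They can be listed in polynomial time.

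**Lemma 10 (Separation).** *For every nonempty $W'\subseteq W$ there are $O(\log^3n)$ tame available blocks such that, after deleting their vertices, every component of $G$ contains at most half of $W'$.*

*Proof.* Call a component *heavy* if it contains more than half of $W'$. Choose a bag $B$ such that $G-B$ has no heavy component. If $B$ is of the first kind, its adhesion set suffices. So let $B$ be of the second kind.

After deleting any superset of $Z_0$, a heavy component meets $B$ and contains a waypoint, so it contains a vortex vertex. In particular, we are done if there is no vortex.

Restrict $G_0$ to the vertices that are connected to a vortex vertex in $G-Z_0$. Inside each vortex face, join consecutive rim vertices and add a *hub* adjacent to the whole rim. Add further edges, allowing loops and parallel edges, until all faces are discs with at most three sides. Call the result $G^+$.

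For each vertex $v$ of $G^+$ we fix a path $P_v$ in $G^+$ to a hub. For a hub it is trivial, and for a rim vertex it is one edge. Otherwise, take the path of Lemma 9 and extend it to a vortex vertex. Its vertices in $B$ form a path in $G_0$ that ends on a rim, and we append the hub.

For a union $\Xi$ of such paths, delete from $G$ the apices, the vertices of $\Xi$, and the vortex bags of the rim vertices in $\Xi$. If $\Xi$ consists of at most $4a+3$ paths, the deleted set is covered by $O(\log^3n)$ tame available blocks. Suppose, for a contradiction, that a heavy component remains for every such $\Xi$.

Define its *shadow* $S(\Xi)$ to consist of its vertices in $B\setminus Z$ and of the rim vertices whose vortex bags meet it. The shadow is nonempty and disjoint from $\Xi$. It is connected in $G^+$, because the component induces a connected subgraph of $G_B$, and the bags that contain a vortex vertex are consecutive. Moreover, $\Xi\subseteq\Xi'$ implies $S(\Xi')\subseteq S(\Xi)$.

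We now add edge sets, and sets of faces, modulo two. For an edge $e=uv$ of $G^+$ let $\gamma_e=P_u+e+P_v$. Only hubs can have odd degree in $\gamma_e$. By Euler's formula, the $\gamma_e$ therefore span a space of dimension $j\le2a$ modulo face boundaries. Choose a basis $\gamma_{e_1},\dots,\gamma_{e_j}$ of this space. Let $\gamma'_e$ be $\gamma_e$ plus the unique combination of basis elements that makes it a sum of face boundaries. Around a face $f$, the paths $P_v$ cancel, and then so do the added basis elements. Thus
$$\sum_{e\in\partial f}\gamma'_e=\partial f .$$

Let $\Xi_e$ be the union of the paths at the ends of $e,e_1,\dots,e_j$. Exactly two sets of faces have boundary $\gamma'_e$, and they are complementary. No edge of $\gamma'_e$ is incident with the connected set $S(\Xi_e)$. So one of the two sets, call it $D_e$, contains no face incident with $S(\Xi_e)$.

For a face $f$, the union $\Xi_f=\bigcup_{e\in\partial f}\Xi_e$ consists of at most $4a+3$ paths. The sum $\sum_{e\in\partial f}D_e$ has boundary $\partial f$, so it is $\{f\}$ or its complement. It omits the faces incident with $S(\Xi_f)$, and $f$ is not among these. Hence it equals $\{f\}$.

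Now sum over all faces. Every $D_e$ occurs twice, so the total is empty. But the total is also the set of all faces, a contradiction. ∎

### 3.5 Putting it All Together

*Proof of Theorem 2.* Choose $h=O(\log^4n)$ large enough for one singleton and $\log_2n+1$ applications of Lemma 10. A *cut* is a union of the vertex sets of at most $h$ available blocks.

**Regions and states.** Let $\Xi\subseteq\Xi'$ be cuts with $s\in\Xi'$. List the components of $G-\Xi'$ inside one component of $G-\Xi$, ordered by their least vertex. The union of any initial part of this list is a *region*.

A *state* consists of a region $R$, a set $X\subseteq V\setminus R$ with $|X|\le4h$, a set $T\subseteq X$, and a partition $\Pi$ of $X$. An edge set *fits* the state if:

- each of its edges has one end in $R$ and the other in $R\cup X$;
- its set of odd-degree vertices is $T$;
- it connects every waypoint of $R$ to $X$, and its components induce $\Pi$ on $X$.

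Let $F_R$ be the set of edges of $F$ with an end in $R$. Suppose that the blocks of $\Xi'$ are tame. Then the set $X$ of vertices outside $R$ that are incident with $F_R$ consists of ports, so $F_R$ fits a state with this $X$. It is the unique lightest edge set that fits this state. Indeed, replacing it in $F$ by any other such set keeps all degrees even and all waypoints in one component.

**The algorithm.** We first list two kinds of *seeds*:

1. For each waypoint-free component $H$ of $G-\Xi$, where $\Xi$ is a cut: all unions of $O(h^3L^2)$ canonical flows of $H$ and single edges of $G$.
2. All unions of the edge sets of at most $h$ available blocks and at most $8h$ single edges, restricted to the edges with an end in a region.

The *pool* consists of the seeds and of at most one stored edge set per state. In each round we form all unions of at most two members of the pool, and store for each state the lightest union that fits it. After $O(n\log n)$ rounds, we output the lightest tour in the pool, or report that there is none. The running time is $n^{O(h^3L^2)}=n^{O(\log^{14}n)}$.

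**Obtaining an optimal solution.** Any output is a tour, so it suffices to show that $F$ enters the pool. Start with the cut $\Xi=\{s\}$. For each component $R$ of $G-\Xi$ that contains a waypoint, apply Lemma 10 to $W\cap R$. Add the resulting blocks to $\Xi$ to obtain $\Xi'$, and recurse on the components $R_1,\dots,R_j$ of $G-\Xi'$ inside $R$. The number of waypoints at least halves at each level, so every cut in this recursion consists of at most $h$ tame blocks. We show bottom-up that each $F_R$ is stored. Once stored, it is never replaced.

If $R$ has no waypoint, then $G[R]$ has at most $8h$ strands by Lemma 3. By Corollary 2, $F_R$ is a seed of the first kind.

Otherwise, suppose that $F_{R_1},\dots,F_{R_j}$ are stored. Their initial unions belong to regions, so they are stored within $j$ further rounds. The remaining edges of $F_R$ have both ends in $\Xi'$. Each belongs to the edge set of a block or joins two ports, and by Lemma 3 at most $8h$ edges of $F$ join two ports. So the remaining edges form a seed of the second kind, and $F_R$ is stored one round later.

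Finally, $V\setminus\{s\}$ is a region, and the same argument stores $F_{V\setminus\{s\}}=F$. ∎

## 4 NP-Hardness

The hypothesis of Theorem 2 cannot be relaxed in terms of excluded rooted minors. A *rooted minor* of $(G,W)$ is obtained by deleting vertices or edges, removing vertices from $W$, and contracting edges. A contracted vertex is a waypoint if either end of the edge was one. The hardness below is the standard reduction from Hamiltonicity, as in [1, 3].

**Theorem 3.** *Let $\mathcal C$ be a class of pairs $(G,W)$ that is closed under rooted minors. If $\mathcal C$ has bounded bidimensionality, then WRP with polynomially bounded weights is solvable on $\mathcal C$ in deterministic quasi-polynomial time. Otherwise WRP is NP-hard on $\mathcal C$, even with unit weights and capacities.*

*Proof.* The first statement is Theorem 2. In the second case, $\mathcal C$ contains every grid with all vertices as waypoints. Every planar graph is a minor of a grid, so $\mathcal C$ contains $(G,V(G))$ for every planar $G$. With $s=t$ and unit weights and capacities, a route of length $n$ is exactly a Hamiltonian cycle. Deciding whether a planar graph has one is NP-hard [8]. ∎

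## 5 Conclusion

The tractability of shortest capacitated walks depends on how the waypoints lie in the network. For polynomially bounded weights, bounded torso treewidth gives a randomized single-exponential algorithm, and bounded bidimensionality gives a deterministic quasi-polynomial one. All remaining classes closed under rooted minors are NP-hard.

We have not optimized the exponent in Theorem 2, and the main open question is whether polynomial time is possible there. It would also be interesting to derandomize Theorem 1, and to extend both theorems to weights given in binary.

## References

1. Amiri, S.A., Foerster, K.-T., Schmid, S.: Walking through waypoints. Algorithmica 82(7), 1784–1812 (2020). arXiv:1708.09827
2. Arora, S.: Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM 45(5) (1998)
3. Bentert, M., Cavallaro, D., Wiederrecht, S.: A dichotomy for terminal cyclability. arXiv:2611.06234 (2026)
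4. Björklund, A., Husfeldt, T., Kaski, P., Koivisto, M.: Fourier meets Möbius: fast subset convolution. In: Proc. STOC (2007)
5. Björklund, A., Husfeldt, T., Taslaman, N.: Shortest cycle through specified elements. In: Proc. SODA (2012)
6. Borradaile, G., Nayyeri, A., Zafarani, F.: Towards single face shortest vertex-disjoint paths in undirected planar graphs. In: Proc. ESA (2015)
7. Cygan, M., Nederlof, J., Pilipczuk, M., Pilipczuk, M., van Rooij, J., Wojtaszczyk, J.O.: Solving connectivity problems parameterized by treewidth in single exponential time. In: Proc. FOCS (2011)
8. Garey, M.R., Johnson, D.S., Tarjan, R.E.: The planar Hamiltonian circuit problem is NP-complete. SIAM J. Comput. 5(4) (1976)
9. Gorsky, M., Protopapas, E., Wiederrecht, S.: Quickly excluding an annotated planar graph. arXiv:2602.06516 (2026)
10. Jansen, B.M.P., Swennenhuis, C.M.F.: Steiner tree parameterized by multiway cut and even less. In: Proc. ESA (2024). arXiv:2406.19819
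11. Klein, P.N., Marx, D.: A subexponential parameterized algorithm for subset TSP on planar graphs. In: Proc. SODA (2014)
12. Kleitman, D.J., West, D.B.: Spanning trees with many leaves. SIAM J. Discrete Math. 4(1) (1991)
13. Marx, D., Pilipczuk, M.: Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In: Proc. ESA (2015)
14. Mehlhorn, K.: A faster approximation algorithm for the Steiner problem in graphs. Inf. Process. Lett. 27(3) (1988)
15. Protopapas, E., Thilikos, D.M., Wiederrecht, S.: Colorful minors. arXiv:2507.10467 (2025)
16. Schierreich, Š., Suchý, O.: Waypoint routing on bounded treewidth graphs. Inf. Process. Lett. 173 (2022)
17. Thilikos, D.M., Wiederrecht, S.: The graph minor structure theorem through bidimensionality. arXiv:2306.01724 (2023)
18. Thorup, M.: Compact oracles for reachability and approximate distances in planar digraphs. J. ACM 51(6) (2004)
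19. Wahlström, M.: Abusing the Tutte matrix: an algebraic instance compression for the K-set-cycle problem. In: Proc. STACS (2013)
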